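\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\spn}{\operatorname{spn}}
\newcommand{\F}{\mathbb F}

\title{Beyond Sampling:\\ Instability and Hardness of Directed Sparsification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spectral sparsifier of a digraph $G$ is a reweighted subgraph that preserves
\[
 Q_G^+(x)=\sum_{(u,v)\in E}w_{uv}(x_u-x_v)_+^2
\]
within a factor of $1\pm\varepsilon$ for every potential $x$. Yoshida showed that cut balance does not determine which digraphs have small spectral sparsifiers. We prove two barriers to replacing it by a better criterion. Fix any $\delta>0$.

First, sparsifiability is unstable, and importance sampling can miss it entirely. We construct weighted Eulerian digraphs that have sparsifiers with $n^{1+\delta}$ arcs and polynomially small error, although every unbiased sampling scheme, with arbitrary probabilities and correlations, needs $n^{2-\delta}$ arcs for error $1/2$. After some weights are doubled, every sparsifier with error $1/10$ needs $n^{2-\delta}$ arcs.

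Second, it is NP-hard to distinguish digraphs with $n^{1+\delta}$-arc sparsifiers of polynomially small error from digraphs that need $n^{2-\delta}$ arcs even for some polynomially large distortion. This holds for simple unweighted digraphs and for weighted Eulerian digraphs. For simple unweighted Eulerian digraphs it holds with $n^{3/2-\delta}$ in place of $n^{2-\delta}$.

These exponents are optimal. For general weighted digraphs, both results also hold for directed cut sparsifiers.
\end{abstract}

\section{Introduction}

For an undirected graph, there is little reason to look for a sparsifier tailored to the input. Sampling by edge strengths or effective resistances keeps $O(n\varepsilon^{-2}\log n)$ edges \cite{BK,SS}, and a connected graph needs $n-1$ edges in any case. Digraphs vary much more. Some need quadratically many arcs even to preserve cuts \cite{Cohen}, while others, equally dense, need only nearly linearly many.

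For a weighted digraph $G=(V,E,w)$, the energy of the nonlinear directed Laplacian \cite{Y16} is
\[
 Q_G^+(x):=\sum_{(u,v)\in E}w_{uv}(x_u-x_v)_+^2,\qquad x\in\mathbb R^V.
\]
A nonnegatively reweighted subgraph $H$ is a \emph{$(1\pm\varepsilon)$-spectral sparsifier} if $|Q_H^+(x)-Q_G^+(x)|\le\varepsilon Q_G^+(x)$ for all $x$. It is a \emph{cut sparsifier} if this holds for $x\in\{0,1\}^V$. We write $\spn_\varepsilon(G)$ for the least number of arcs in a $(1\pm\varepsilon)$-spectral sparsifier.

Cen, Cheng, Panigrahi, and Sun \cite{Cen} gave nearly linear cut sparsifiers for digraphs whose cuts have comparable weight in both directions, and they proposed the spectral problem. Yoshida \cite{Y26} showed that this balance condition is neither sufficient nor necessary for nearly linear spectral sparsifiers. For constant error, simple unweighted Eulerian digraphs need $\widetilde\Theta(n^{3/2})$ arcs in the worst case, whereas tournaments need only $\widetilde O(n)$. Both upper bounds use independent sampling. The second follows from a Gaussian-width criterion that can be stated for any digraph.

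This leaves open what does determine $\spn_\varepsilon(G)$. There are two natural hopes. One is that sampling remains nearly optimal on every input once the right probabilities are found, so that the Gaussian-width criterion has a converse. The other is that some efficiently computable parameter approximates $\spn_\varepsilon(G)$. We show that the first hope is false, and that the second is false unless $\mathrm P=\mathrm{NP}$. In both cases the gap is essentially the whole range from $n$ to $n^2$.

\subsection{Our results}

A weighted digraph is \emph{Eulerian} if the incoming and outgoing weights agree at every vertex. A simple digraph may contain both $u\to v$ and $v\to u$.

\paragraph{Sparsifiers that sampling cannot find.}
An \emph{unbiased sample} of $G$ is a random nonnegatively reweighted subgraph in which each arc $e$ has expected weight $w_e$. The weights may be arbitrarily correlated. This includes importance sampling with any choice of probabilities, in one round or in many.

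\begin{theorem}[Failure of sampling and instability]\label{thm:sampling}
For every $\delta>0$ there is $c>0$ such that, for infinitely many $n$, some $n$-vertex Eulerian digraph $G$ with integer weights at most $n^3$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item $G$ has a $(1\pm n^{-c})$-spectral sparsifier with at most $n^{1+\delta}$ arcs.
\item For every unbiased sample of $G$, the probability that it is a $(1\pm\frac12)$-spectral sparsifier with at most $n^{2-\delta}$ arcs is at most $1/4$.
\item Doubling the weights of some arcs gives a digraph $G'$ with $\spn_{1/10}(G')\ge n^{2-\delta}$.
\end{enumerate}
If $G$ is not required to be Eulerian, then (b) and (c) can be made to hold for cut sparsifiers.
\end{theorem}

Part (c) is not tied to any algorithm. Cut balance, connectivities, directed effective resistances, and sensitivities all change by a bounded factor when the weights do. Any general upper bound on $\spn_{1/10}$ with this kind of stability overestimates it by $\Omega(n^{1-2\delta})$ on $G$.

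A polynomial gap remains without weights.

\begin{theorem}[Sampling simple Eulerian digraphs]\label{thm:simple}
Parts (a) and (b) of Theorem~\ref{thm:sampling} hold for simple unweighted Eulerian digraphs, with $n^{4/3-\delta}$ in place of $n^{2-\delta}$.
\end{theorem}

We do not know whether $4/3$ is optimal. By \cite{Y26}, it cannot be raised above $3/2$. The construction also shows that restricting sparsifiers to subgraphs can cost a nearly linear factor.

\begin{corollary}[Subgraphs versus arbitrary digraphs]\label{cor:emulator}
For every $\delta>0$ there are $c>0$ and infinitely many weighted digraphs with the following properties. The energy is approximated within $1\pm n^{-c}$ by a digraph with at most $n^{1+\delta}$ arcs on the same vertex set. Every $(1\pm\frac12)$-cut sparsifier that is a reweighted subgraph has at least $n^{2-\delta}$ arcs.
\end{corollary}

\paragraph{Recognizing sparsifiable digraphs.}
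Say that $H$ has \emph{distortion at most $\kappa$} if $Q_G^+/\kappa\le Q_H^+\le\kappa Q_G^+$.

\begin{theorem}[Optimal hardness]\label{thm:hard}
Consider one of the following classes, with the stated exponent $\gamma$:
\begin{enumerate}[label=(\roman*)]
\item simple unweighted digraphs, $\gamma=2$;
\item Eulerian digraphs with polynomially bounded integer weights, $\gamma=2$;
\item simple unweighted Eulerian digraphs, $\gamma=3/2$.
\end{enumerate}
For every $0<\delta<1/4$ there is $c>0$ such that, given an $n$-vertex member $G$ of the class, it is NP-hard to distinguish between these cases:
\begin{itemize}
\item $G$ has a $(1\pm n^{-c})$-spectral sparsifier with at most $n^{1+\delta}$ arcs;
\item every reweighted subgraph with distortion at most $n^c$ has at least $n^{\gamma-\delta}$ arcs.
\end{itemize}
In class (i), the second case holds even when distortion is measured only on cuts.
\end{theorem}

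The exponent $2$ is trivially optimal, and $3/2$ is optimal by \cite[Theorem~1.1]{Y26}. In particular, for every fixed error in $(0,1)$, the minimum size of a directed cut or spectral sparsifier is NP-hard to approximate within $n^{1-\delta}$.

An undirected spectral sparsifier can be checked by an eigenvalue computation. The directed notion loses this advantage.

\begin{corollary}[Hardness of verification]\label{cor:verify}
For some $c>0$, given a weighted Eulerian digraph $G$ and a subgraph $H$, it is NP-hard to distinguish whether $H$ is a $(1\pm n^{-c})$-spectral sparsifier or has distortion greater than $n^c$.
\end{corollary}

\subsection{Technical overview}

Call an arc $u\to v$ \emph{active} if $x_u>x_v$. A heavy arc acts as the constraint $x_u\le x_v$. Two further vertices let us charge every potential a multiple of its squared range, so that small additive errors become small relative errors.

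\paragraph{Many arcs, few of them active.}
Both proofs start from a bipartite digraph with about $n^2$ arcs and about $n$ heavy constraints. The constraints allow only about $n$ arcs to be active at once, but they allow any subset of the arcs at one tail to be active. This digraph has a sharp threshold. It can be deleted if the permitted additive error is somewhat above $n$, and much of it must be kept if the permitted error is somewhat below $n$. For hardness, we place one copy at each vertex of a small graph and forbid adjacent copies from being active together. The independence number then decides which side of the threshold we are on.

\paragraph{Replacing many arcs by one.}
For Theorem~\ref{thm:sampling}, the dense arcs must be needed and yet replaceable. We arrange their tails in levels of a lattice. Suppose that the tails of high potential are confined to a cone and the heads of low potential to its boundary. By strict convexity, each such head has just one dense arc that can be active, the one along its boundary ray. Potentials are monotone along the ray. Hence, except at one point of each ray, this arc is active exactly when a fixed \emph{proxy} arc into the same head is active. The proxy does not depend on the apex of the cone. It therefore replaces all of the roughly $n$ dense arcs at its head.

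\paragraph{Forcing a cone without specifying it.}
The main difficulty is to force the potential into \emph{some} cone while allowing each of about $n$ apexes. Heavy arcs cannot express such a disjunction. We instead take a small number of copies, called cells, and let active cells constrain one another.

The cells are indexed by points $(y,\sigma)$, where $y$ lies in a $k$-dimensional grid over a finite field and $\sigma$ is one field element. Two active cells on a grid line in direction $t$ determine a slope, which prescribes the $t$th block of the apex in both. Thus one field element per cell suffices to prescribe $k$ of them. This is why the number of cells is only $n^{O(1/k)}$. A cell escapes these constraints only by being alone on one of its lines, and few cells can do so. Conversely, every affine function gives a consistent set of cells, so every apex occurs.

\subsection{Relation to previous work}

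The closest work is Yoshida's \cite{Y26}. We use his observation that spreading a return drop over many steps makes Eulerian balance inexpensive for the squared energy. The proof of his sampling criterion \cite[Theorem~2.3]{Y26} produces an unbiased sample that is accurate and has $O(\sum_e\pi_e)$ arcs with probability at least $5/8$, where the $\pi_e$ are the inclusion probabilities. By Theorem~\ref{thm:sampling}, the criterion can require $\sum_e\pi_e=\Omega(n^{2-\delta})$ when $n^{1+\delta}$ arcs suffice.

Sampling attains nearly optimal \emph{worst-case} sizes for sums of norms \cite{JLLS}, directed hypergraphs \cite{OST}, and sums of submodular functions \cite{Bao}. Brakensiek and Guruswami \cite{BG} characterize the sparsifiability of unweighted constraint problems by non-redundancy, which takes the worst case over subinstances. That measure cannot distinguish digraphs of equal size: any digraph with $m$ arcs contains $m/4$ arcs from a set to its complement, and this subgraph cannot be sparsified. Our results concern the given instance.

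Our geometric ingredients are known. We use Behrend's sets of lattice points on a sphere \cite{Behrend}, the midpoint argument of Alon, Moitra, and Sudakov \cite{AMS}, and layered graphs whose straight paths are unique, as in Hesse's work \cite{Hesse}. Reading slopes on axis-parallel lines is familiar from low-degree testing. Encoding a clique-type problem by heavy arcs is in the spirit of hardness results for directed partitioning \cite{CMM,CK}. Hardness is also known for directed spanners \cite{EP}. We know of no earlier polynomial separation between sampling and optimal sparsification for digraphs, and of no earlier inapproximability result for $\spn_\varepsilon$.

\subsection{Organization}

Section~\ref{sec:tools} gives three operations on digraphs, and Section~\ref{sec:layer} constructs the dense bipartite digraph. Section~\ref{sec:sampling} proves Theorems~\ref{thm:sampling} and~\ref{thm:simple} and Corollary~\ref{cor:emulator}. Section~\ref{sec:hard} proves the hardness results and can be read directly after Section~\ref{sec:layer}.

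\section{Guards, Closures, and Removal of Weights}\label{sec:tools}

This section explains how to impose constraints on potentials, how to make a digraph Eulerian, and how to make it unweighted. For a set $F$ of arcs, $Q_F$ denotes its energy with unit weights. We repeatedly use the following consequence of the triangle inequality, in which $\deg(v)$ is the total weight of arcs at $v$:
\begin{equation}\label{eq:perturb}
 \Bigl|\sqrt{Q_G^+(x)}-\sqrt{Q_G^+(x')}\Bigr|
 \le\Bigl(2\sum_v\deg(v)(x_v-x'_v)^2\Bigr)^{1/2}.
\end{equation}

\subsection{Guards}

Our digraphs contain two disjoint sets of vertices, called \emph{tails} and \emph{heads}. A \emph{guard} is a pair $(U,U')$ of a set of tails and a set of heads. It is implemented by a new vertex $p$ and the \emph{guard arcs} $u\to p$ and $p\to v$ for $u\in U$ and $v\in U'$. A potential \emph{obeys} the guard if $x_u\le x_v$ for all $u\in U$ and $v\in U'$.

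\begin{lemma}[Repairing a potential]\label{lem:repair}
Let $R$ be a set of arcs containing all guard arcs. For every potential $x$, there is a potential $x'$ on the tails and heads that obeys all guards, takes only values taken by $x$, and satisfies $\sum_v(x_v-x'_v)^2\le Q_R(x)$.
\end{lemma}

\begin{proof}
Replace the value of a tail by the minimum over itself and its adjacent guard vertices. Replace the value of a head by the corresponding maximum. Then $x'_u\le x_p\le x'_v$ along every guard. Each nonzero squared change is the energy of a guard arc at the changed vertex, and these arcs are distinct.
\end{proof}

A set $X$ of tails and a set $Y$ of heads are \emph{compatible} if no guard $(U,U')$ has both $U\cap X\ne\varnothing$ and $U'\cap Y\ne\varnothing$. Their \emph{witness} is the binary potential that equals one on $X$, on the heads outside $Y$, and on the guard vertices with $U\cap X\ne\varnothing$. It activates no guard arc. An arc from a tail to a head is active exactly when it goes from $X$ to $Y$.

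\subsection{Closures}

Let $K$ be a digraph on $V$ with positive integer weights and $|V|\ge2$. We call it the \emph{core}. Given a positive integer $\lambda$, put
\[
 \Phi:=\lambda|V|+w(K),\qquad T:=\lceil\Phi/\lambda\rceil,
\]
where $w(K)$ is the total weight. Add vertices $\top$ and $\bot$. For each $v\in V$, add $v\to\top$ with weight $\lambda+w_{\rm in}(v)$ and $\bot\to v$ with weight $\lambda+w_{\rm out}(v)$, where $w_{\rm in}$ and $w_{\rm out}$ are the weighted degrees in $K$. Every vertex of $V$ is now balanced. Weight $\Phi$ enters $\top$, and weight $\Phi$ leaves $\bot$. We finish in one of three ways.
\begin{itemize}
\item The \emph{short closure} adds the arc $\top\to\bot$ with weight $\lambda$.
\item The \emph{long closure} adds a new path from $\top$ to $\bot$ with $T$ arcs of weight $\Phi$.
\item The \emph{ring closure} takes $T$ copies of the short closure, indexed modulo $T$, and adds the arcs $\top_i\to\bot_{i+1}$ with weight $\Phi-\lambda$.
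\end{itemize}
The long and ring closures are Eulerian. Write $\omega(x):=\max_Vx-\min_Vx$.

\begin{lemma}[Energy of a closure]\label{lem:closure}
Let $G$ be a closure of $K$.
\begin{enumerate}[label=(\alph*)]
\item In the short and long closures, the arcs outside the core have energy at least $\lambda\omega(x)^2/4$.
\item Fix a copy of the core. There is a fixed assignment of values to all other vertices under which every reweighted subgraph $H$ has energy
\[
 \lambda_H+Q^+_{H[V]}(x)\qquad\text{for all }x\in[0,1]^V,
\]
where $\lambda_H$ does not depend on $x$. We have $\lambda_G\le\lambda$ for the short and long closures and $\lambda_G\le2\lambda$ for the ring closure. For the short closure, the assignment is binary.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), follow the path from a maximizer of $x$ in $V$ through $\top$ and $\bot$ to a minimizer. Its reciprocal weights sum to at most $4/\lambda$, because $T\le2\Phi/\lambda$. Apply Cauchy--Schwarz.

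For (b), set $x_\top=1$ and $x_\bot=0$. No arc between the core and the other vertices is then active. In the long closure, let the values decrease linearly along the path, at cost $\Phi/T\le\lambda$. In the ring closure, number the chosen copy zero and give all of copy $i$ the value $1-i/T$ for $1\le i<T$. The total cost is $\lambda+(\Phi-\lambda)/T\le2\lambda$.
\end{proof}

We always extend witnesses by this assignment. Taking $x$ constant on $V$ shows that any approximation guarantee for $H$ also compares $\lambda_H$ with $\lambda_G$.

\subsection{Removing weights}

We replace vertices with heavy arcs by bidirected cliques. The next lemma shows that this preserves both sparsifiers and lower bounds.

\begin{lemma}[Removing weights]\label{lem:blowup}
Let $J$ have positive integer weights and no loops or parallel arcs. Call $r$ of its vertices \emph{hubs} and the others \emph{ordinary}. Let $0<\eta<1$, and let $M\ge2/\eta^2$ be an integer. Suppose that arcs between ordinary vertices have weight one, arcs between a hub and an ordinary vertex have weight at most $M$, and every hub has weighted degree at most $\eta^2M^2$.

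One can construct in time polynomial in $M$ and the size of $J$ a simple unweighted digraph $G$, in which each hub is replaced by $M$ vertices, such that:
\begin{enumerate}[label=(\alph*)]
\item $G$ is Eulerian if $J$ is.
\item If $J$ has a $(1\pm\eta)$-spectral sparsifier $J'$ that increases no weight by a factor greater than $21$, then $G$ has a $(1\pm O(\eta))$-spectral sparsifier with $|E(J')|+O(rM/\eta^2)$ arcs.
\item Contraction maps each reweighted subgraph of $G$ to one of $J$ with no more arcs. It preserves unbiasedness and all cut and spectral approximation guarantees.
\end{enumerate}
\end{lemma}

\begin{proof}
Replace each hub by a bidirected clique on $\mathbb Z_M$, and each arc of weight $w$ by a \emph{bundle} of $w$ unit arcs. At a hub, list the outgoing arc ends bundle by bundle and assign them cyclically to $0,1,\ldots,M-1$. Do the same for the incoming ends. This proves (a). It also gives each clique vertex at most $\eta^2M+2\le2\eta^2M$ incident arcs outside its clique.

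A bundle at an ordinary vertex has no parallel arcs. For a bundle between hubs, write $w=aM+a'$ with $0\le a,a'<M$, and let $i_0$ and $j_0$ be its first assigned positions in the two cliques. Join $i_0+i$ to $j_0+i+j$ for all $i\in\mathbb Z_M$ and $1\le j\le a$, and for $0\le i<a'$ and $j=0$. These arcs are distinct and use exactly the assigned ends.

For (c), add up the weights in each bundle and consider potentials that are constant on each clique.

For (b), spread the weight of each arc of $J'$ evenly over its bundle. Each clique vertex receives weighted degree at most $42\eta^2M$. The bundle totals and these degrees form $|E(J')|+rM$ linear equations. They have a nonnegative solution with at most that many nonzero weights. Let $E_2$ be the energy of this solution. Let $E_0$ be the energy of the cliques, and let $E_1=Q_G^+-E_0$.

Obtain $\bar x$ from $x$ by averaging within each clique, so that $E_0(x)=M\|x-\bar x\|_2^2$. By \eqref{eq:perturb},
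\[
 \bigl|\sqrt{E_i(x)}-\sqrt{E_i(\bar x)}\bigr|\le10\eta\sqrt{E_0(x)}\qquad(i=1,2).
\]
At $\bar x$, the energies $E_1$ and $E_2$ are those of $J$ and $J'$, and they agree within $1\pm\eta$. Hence $|\sqrt{E_1(x)}-\sqrt{E_2(x)}|=O(\eta)\sqrt{Q_G^+(x)}$, and so $|E_1(x)-E_2(x)|=O(\eta)Q_G^+(x)$.

Finally, an undirected graph on $M$ vertices has a $(1\pm\eta)$-spectral sparsifier with $O(M/\eta^2)$ edges \cite{BSS}. Use one in each clique, keeping both orientations of its edges.
\end{proof}

\section{A Dense Digraph with Few Active Arcs}\label{sec:layer}

This section fixes the parameters and builds the component shared by both proofs.

Let $k\ge4$ be a fixed integer, to be chosen large in terms of $\delta$. Let $\ell$ be a power of two that is sufficiently large in terms of $k$. Put
\[
 h:=k^2,\qquad q:=\ell^h,\qquad P:=[(\ell+1)q]^h.
\]
The squared norms of vectors in $[q]^h$ take at most $hq^2$ values. Hence some set $D\subseteq[q]^h$ of at least $q^{h-2}/h$ vectors has a common Euclidean norm $\rho$. Put
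\[
 b:=|P|^k,\qquad d:=|D|^k,\qquad A:=([q]^h)^k.
\]
An element $z\in P^k$ consists of \emph{blocks} $z_1,\ldots,z_k\in P$. Since $|P|\le2^hq^{h+1}$, we have $b/d\le(h2^hq^3)^k$. For large $\ell$, therefore,
\begin{equation}\label{eq:delta}
 \Delta:=\bigl\lceil2^{hk}\ell b/d\bigr\rceil\le q^{4k}.
\end{equation}

We write $f\lesssim g$ if $f\le b^{C/k}g$ for an absolute constant $C$ and all sufficiently large $\ell$. We write $f\approx g$ if this holds in both directions. Because $q^{k^2}\le|P|=b^{1/k}$,
\[
 \ell\approx|P|\approx\Delta^k\approx1,\qquad d\approx|A|\approx b.
\]
For fixed $k$, the number $\ell$ is at least a fixed positive power of $b$.

A \emph{layer} has one copy of $P^k$ as its tails and another as its heads. Its \emph{dense arcs} are $z\to z+g$ for $g\in D^k$, whenever both points lie in $P^k$. For every $t\in[k]$ and $\zeta\in P$, it has the guard
\begin{equation}\label{eq:layerguard}
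 \bigl(\{\text{tails }z:z_t=\zeta\},\ \{\text{heads }z:\|z_t-\zeta\|<\rho\}\bigr).
\end{equation}
There are $k|P|\approx1$ guards. Each vertex meets at most $d$ dense arcs, and each tail in $A$ has exactly $d$. A single tail is compatible with the set of all its dense out-neighbors.

\begin{lemma}[Few active arcs]\label{lem:active}
A potential that obeys the guards of a layer activates at most $2^{hk}b$ of its dense arcs.
\end{lemma}

\begin{proof}
There are at most $2^{hk}b$ midpoints of pairs in $P^k$. Suppose that distinct arcs $u\to v$ and $u'\to v'$ have the same midpoint. Their displacements $g$ and $g'$ then differ in some block $t$, and
\[
 v'-u=v-u'=(g+g')/2.
\]
Since $\|(g_t+g'_t)/2\|<\rho$, the guards give $x_u\le x_{v'}$ and $x_{u'}\le x_v$. If both arcs were active, we would have $x_u\le x_{v'}<x_{u'}\le x_v<x_u$.
\end{proof}

\section{Sparsifiers That Sampling Cannot Find}\label{sec:sampling}

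We construct the digraph of Theorem~\ref{thm:sampling} and show that its dense arcs can be exchanged for proxy arcs. We then show that the dense arcs can nevertheless be tested in disjoint groups, which gives the lower bounds.

\subsection{Construction}

A \emph{cell} has tails $(s,z)$ for $0\le s\le\ell$ and heads $[s,z]$ for $1\le s\le\ell$, where $z\in P^k$. For each $s\in[\ell]$, the tails of level $s-1$ and the heads of level $s$ carry the guards \eqref{eq:layerguard}. A cell has three further kinds of arcs.
\begin{itemize}
\item Its \emph{dense arcs} are
\begin{equation}\label{eq:dense}
 (s-1,\,a+(s-1)g)\longrightarrow[s,\,a+sg]\qquad(s\in[\ell],\ a\in A,\ g\in D^k).
\end{equation}
They form subsets of the dense arcs of $\ell$ layers. An arc determines $s$, $g$, and its \emph{apex} $a$.
\item Its \emph{proxy arcs} are $(s,z)\to[s,z]$, one for each head.
\item Its \emph{order arcs} join consecutive levels of tails through $k-1$ new copies of $P^k$. The $t$th of these $k$ steps contains every arc that adds an element of $D$ to block $t$ and leaves the other blocks unchanged. Thus $(s-1,z)$ reaches $(s,z')$ by order arcs exactly when $z'-z\in D^k$.
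\end{itemize}
A cell has at most $\ell kb|D|\approx b$ order arcs.

Let $\F$ be the field with $q^h$ elements, which exists because $q$ is a power of two. Identify $\F$ with $[q]^h$ by an arbitrary bijection, so that $\F^k$ is identified with $A$. Field arithmetic is used only for cell indices and slopes. By \eqref{eq:delta}, we can fix $S\subseteq\F$ with $|S|=\Delta$. Take one cell for each
\[
 (y,\sigma)\in S^k\times\F,
\]
and call $y$ its \emph{position}. For every ordered pair of distinct cells $C=(y,\sigma)$ and $C'=(y',\sigma')$, add guards as follows.

If $y=y'$, add
\begin{equation}\label{eq:g1}
 (\text{all tails of }C,\ \text{all heads of }C').
\end{equation}
If $y$ and $y'$ differ only in coordinate $t$, regard the slope $\zeta=(\sigma-\sigma')/(y_t-y'_t)$ as a vector in $[q]^h$, and add
\begin{align}
 &\bigl(\text{tails }(s,z)\text{ of }C\text{ with }\|z_t-\zeta\|>s\rho,\ \ \text{all heads of }C'\bigr),\label{eq:g2}\\
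 &\bigl(\text{all tails of }C',\ \ \text{heads }[s,z]\text{ of }C\text{ with }z_t\notin\{\zeta+sg:g\in D\}\bigr).\label{eq:g3}
\end{align}

Let $F$ be the set of all dense arcs, $\Pi$ the set of all proxy arcs, and $R$ the set of all guard and order arcs. Define
\[
 m:=\Delta^k\ell d,\qquad B:=2^{hk}\ell b\,\Delta^k|\F|,\qquad L:=k\ell+2,\qquad W:=\lceil B^2L\ell^2/m\rceil.
\]
By Lemma~\ref{lem:active}, a potential obeying the guards activates at most $B$ arcs of $F$. Also, $d$, $m$, and $|\Pi|$ are at most $B$.

Give weight $20$ to the arcs in $F$, weight $1$ to those in $\Pi$, and weight $W$ to those in $R$. Let $G$ be the short or long closure of this core, with $\lambda=m$.

The numbers of cells and guards are $\approx1$. Therefore
\[
 m\approx B\approx W\approx|\Pi|\approx|R|\approx b,\qquad |F|=|\F|^{k+1}m\approx b^2.
\]
It follows that $\Phi\approx b^2$ and $T\approx b$. In either closure,
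\begin{equation}\label{eq:sizes}
 n\approx b,\qquad |E(G)\setminus F|\approx b,\qquad |F|\approx b^2,
\end{equation}
and every weight is $\lesssim b^2$.

\subsection{Replacing dense arcs by proxy arcs}

We first compare the two arc sets on binary potentials that satisfy all constraints. Call a set $X$ of tails \emph{closed} if it contains every tail reachable from it by order arcs. Let $e_F(X,Y)$ and $e_\Pi(X,Y)$ count the arcs of each type from $X$ to $Y$.

For an apex $a\in A$, define within any cell
\begin{align*}
 X_a&:=\{(s,z):\|z_t-a_t\|\le s\rho\text{ for all }t\in[k]\},\\
 Y_a&:=\{[s,a+sg]:s\in[\ell],\ g\in D^k\}.
\end{align*}

\begin{lemma}[Unique arc from a cone]\label{lem:unique}
The only dense arc from $X_a$ to the head $[s,a+sg]\in Y_a$ is the arc \eqref{eq:dense}.
\end{lemma}

\begin{proof}
Any such arc has tail $(s-1,a+sg-g')$ for some $g'\in D^k$. Membership in $X_a$ gives
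\[
 (s^2+1)\rho^2-2s\langle g_t,g'_t\rangle\le(s-1)^2\rho^2
\]
for each $t$. Hence $\langle g_t,g'_t\rangle\ge\rho^2$, and so $g'_t=g_t$.
\end{proof}

\begin{lemma}[Comparison on compatible sets]\label{lem:sets}
If $X$ is closed and $(X,Y)$ is compatible, then
\[
 |e_F(X,Y)-e_\Pi(X,Y)|\le(k+1)m/\ell.
\]
\end{lemma}

\begin{proof}
Call a cell \emph{live} if it meets both $X$ and $Y$. Other cells contribute to neither count. By \eqref{eq:g1}, each position has at most one live cell. Call a live cell \emph{pinned} if each of the $k$ axis-parallel lines through its position contains another live cell.

The grid has $k\Delta^{k-1}$ such lines, and every unpinned live cell is alone on one of them. Thus there are at most $k\Delta^{k-1}$ unpinned live cells. In each, both counts lie between zero and $2^{hk}\ell b\le\Delta d$, by Lemma~\ref{lem:active}. Together they contribute at most $k\Delta^kd$ to the difference.

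Now let $C$ be pinned. For each $t$, choose another live cell on its line in direction $t$, and let $a_t$ be the resulting slope. That cell meets both $X$ and $Y$. The guards \eqref{eq:g2} and \eqref{eq:g3} therefore imply that, within $C$,
\[
 X\subseteq X_a,\qquad Y\subseteq Y_a.
\]
Fix $g\in D^k$ and put $u_s=(s,a+sg)$. By Lemma~\ref{lem:unique}, a head $[s,a+sg]\in Y$ contributes $\mathbf 1[u_{s-1}\in X]$ to $e_F$ and $\mathbf 1[u_s\in X]$ to $e_\Pi$. Since $X$ is closed, these indicators differ for at most one $s$. So $C$ contributes at most $d$ to the difference.

There are at most $\Delta^k$ pinned cells. The total is at most $(k+1)\Delta^kd=(k+1)m/\ell$.
\end{proof}

We next allow real values and violated constraints. The coefficient of $Q_R$ must stay $\lesssim b$, since otherwise the long closure would have too many vertices.

\begin{lemma}[Comparison on all potentials]\label{lem:real}
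For every potential $x$ on the core,
\[
 |Q_F(x)-Q_\Pi(x)|\le\frac{(k+3)m\,\omega(x)^2+256\,W Q_R(x)}{\ell}.
\]
\end{lemma}

\begin{proof}
Put $\omega=\omega(x)$ and $\theta=\sqrt{Q_R(x)}$. Let $\bar x_v$ be the largest value of $x$ at a vertex from which $v$ is reachable in $R$, including $v$ itself. A directed path in $R$ has at most $L$ arcs, so Cauchy--Schwarz gives
\begin{equation}\label{eq:close}
 0\le\bar x_v-x_v\le\sqrt L\,\theta.
\end{equation}
The potential $\bar x$ is nondecreasing along $R$, and its range has length at most $\omega$.

For thresholds $r<r'$, let $X$ be the tails with $\bar x>r'$ and $Y$ the heads with $\bar x<r$. Then $X$ is closed and $(X,Y)$ is compatible. Moreover,
\[
 (\bar x_u-\bar x_v)_+^2=2\iint_{r<r'}\mathbf 1[\bar x_v<r,\ r'<\bar x_u]\,dr\,dr'.
\]
The relevant thresholds form a triangle of area at most $\omega^2/2$. Integrating Lemma~\ref{lem:sets} gives
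\begin{equation}\label{eq:bar}
 |Q_F(\bar x)-Q_\Pi(\bar x)|\le(k+1)(m/\ell)\omega^2.
\end{equation}

It remains to compare $x$ with $\bar x$. We claim that
\begin{equation}\label{eq:sqrt}
 \bigl|\sqrt{Q_E(x)}-\sqrt{Q_E(\bar x)}\bigr|\le8\sqrt{BL}\,\theta\qquad(E=F,\Pi).
\end{equation}
For $\Pi$, this follows from \eqref{eq:close} and $|\Pi|\le B$. For $F$, let $x'$ be given by Lemma~\ref{lem:repair}. By \eqref{eq:perturb}, passing from $x$ to $x'$ changes $\sqrt{Q_F}$ by at most $\sqrt{2d}\,\theta$. Both $x'$ and $\bar x$ obey the guards, so at most $2B$ dense arcs are active in either of them. Their values differ by at most $2\sqrt L\,\theta$ at each tail or head. Passing from $x'$ to $\bar x$ therefore changes $\sqrt{Q_F}$ by at most $4\sqrt{2BL}\,\theta$. This proves \eqref{eq:sqrt}.

Since $Q_E(\bar x)\le B\omega^2$, we obtain
\[
 |Q_E(x)-Q_E(\bar x)|\le16B\sqrt L\,\theta\omega+64BL\theta^2
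 \le\frac m\ell\,\omega^2+\frac{128B^2L\ell}{m}\,\theta^2.
\]
The second step uses the arithmetic--geometric mean inequality and $m\le B$. Add these bounds for $F$ and $\Pi$ to \eqref{eq:bar}, and use the definition of $W$.
\end{proof}

\subsection{Testing the dense arcs}

For an affine function $\phi(y)=\sigma_0+\sum_ta_ty_t$ on $\F^k$, consider the $\Delta^k$ cells $(y,\phi(y))$ with $y\in S^k$. Let $F_\phi$ consist of the dense arcs with apex $a=(a_1,\ldots,a_k)$ in these cells. It has $m$ arcs, with distinct heads. A cell and an apex determine $\phi$, so the sets $F_\phi$ partition $F$.

For $e\in F$, let $\pi(e)$ be the proxy arc with the same head.

\begin{lemma}[Tests]\label{lem:tests}
For every $\phi$ and $Z\subseteq F_\phi$, there is a potential $x^Z$ such that every reweighted subgraph $H$ of $G$, with weights $(c_e)$, satisfies
\begin{equation}\label{eq:test}
 Q_H^+(x^Z)=\lambda_H+\sum_{e\in Z}(c_e+c_{\pi(e)}).
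\end{equation}
Here $\lambda_H$ is as in Lemma~\ref{lem:closure}, and $\lambda_G\le m$. For the short closure, $x^Z$ is binary.
\end{lemma}

\begin{proof}
Let $X$ be the union of the sets $X_a$ in the cells of $\phi$, and let $Y$ be the heads of $Z$. The triangle inequality shows that $X$ is closed.

We check compatibility. In block $t$, a tail of $X$ at level $s-1$ is within distance $(s-1)\rho$ of $a_t$, whereas a head of $Y$ at level $s$ is at distance exactly $s\rho$. They are at least $\rho$ apart, so no guard \eqref{eq:layerguard} joins them. A guard between cells could join $X$ to $Y$ only if both cells belong to $\phi$. Such cells have different positions, which excludes \eqref{eq:g1}. If their positions differ only in coordinate $t$, their slope is $a_t$, which excludes \eqref{eq:g2} and \eqref{eq:g3}.

Take the witness of $(X,Y)$. Give an intermediate vertex of the order arcs value one if it is reachable from $X$ by order arcs, and zero otherwise. No arc of $R$ is active. By Lemma~\ref{lem:unique}, the active dense arcs are exactly those of $Z$. Each head in $Y$ has its proxy tail in $X$. Lemma~\ref{lem:closure}(b) completes the proof.
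\end{proof}

\subsection{Proofs of the sampling theorems}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
Use the long closure for the Eulerian statement and the short closure for the statement about cuts. By \eqref{eq:sizes}, for large $k$ the weights are at most $n^3$, the number of arcs outside $F$ is at most $n^{1+\delta}$, and $|F|/12\ge n^{2-\delta}$.

(a) Delete $F$ and raise the weight of each proxy arc from $1$ to $21$. The energy changes by $20(Q_\Pi-Q_F)$. By Lemma~\ref{lem:closure}(a),
\begin{equation}\label{eq:base}
 Q_G^+(x)\ge m\,\omega(x)^2/4+WQ_R(x).
\end{equation}
Lemma~\ref{lem:real} now bounds the relative error by $O(k/\ell)$. This is at most $n^{-c}$ for a suitable $c=c(k)>0$.

(b) Suppose that $H$ has error at most $1/2$ and keeps at most half of $F$. Let $Z_\phi$ be the omitted arcs of $F_\phi$. Using $\lambda_H\le\frac32\lambda_G$ in \eqref{eq:test}, we get
\begin{equation}\label{eq:omitted}
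 \sum_{e\in Z_\phi}c_{\pi(e)}
 \ge\tfrac12(\lambda_G+20|Z_\phi|)-\tfrac32\lambda_G
 \ge10|Z_\phi|-m.
\end{equation}
There are $|F|/m$ functions $\phi$, and $\sum_\phi|Z_\phi|\ge|F|/2$. Hence
\[
 \sum_{e\in F}c_{\pi(e)}\ge4|F|.
\]
For an unbiased sample, the left side is nonnegative and has expectation $|F|$. By Markov's inequality, this event has probability at most $1/4$.

(c) At each head, pair up the dense arcs, leaving at most one unpaired. Since $|\Pi|\approx b$ and $|F|\approx b^2$, there are at least $|F|/3$ pairs. Obtain $G'$ by doubling the weight of one arc in each pair. Write $w'_e$ for its weights.

Suppose that a reweighted subgraph $H$ keeps at most $|F|/12$ dense arcs. Then at least $|F|/4$ pairs are omitted entirely. Put
\[
 \xi_e:=(c_e+c_{\pi(e)})-(w'_e+1).
\]
The two arcs of an omitted pair share a proxy, and their weights in $G'$ differ by $20$. Their values of $|\xi_e|$ thus sum to at least $20$. Consequently $\sum_{e\in F}|\xi_e|\ge5|F|$, and some $\phi$ has $\sum_{e\in F_\phi}|\xi_e|\ge5m$.

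Split this $F_\phi$ into $Z_+$ and $Z_-$ according to the sign of $\xi_e$. Applying \eqref{eq:test} to $H$ and to $G'$ gives
\[
 (Q_H^+-Q_{G'}^+)(x^{Z_+})-(Q_H^+-Q_{G'}^+)(x^{Z_-})\ge5m,
\]
whereas $Q_{G'}^+(x^{Z_+})+Q_{G'}^+(x^{Z_-})\le2m+41m$. The relative error of $H$ is therefore at least $5/43>1/10$.

For the short closure, all potentials used in (b) and (c) are binary.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:emulator}]
Remove the proxy arcs from the short closure. Inequality \eqref{eq:base} still holds. Replacing $F$ by proxy arcs of weight $20$ therefore gives the required approximation. A reweighted subgraph, however, has $c_{\pi(e)}=0$ for all $e$. If it is a $(1\pm\frac12)$-cut sparsifier, then \eqref{eq:omitted} shows that it omits at most a tenth of $F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
Take $t=b^2$ copies of the long closure. Identify corresponding vertices other than heads, and merge parallel arcs by adding their weights. The resulting digraph $J$ is Eulerian, and its energy is the sum of the energies of the copies. Applying part (a) in every copy gives a $(1\pm\eta)$-spectral sparsifier $J'$ with $\eta=\Theta(k/\ell)$ and $\lesssim b^3$ arcs. It increases no weight by a factor greater than $21$.

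In Lemma~\ref{lem:tests}, the values outside the heads depend only on $\phi$. We may therefore choose $Z$ separately in each copy. The proof of part (b) applies with $tm$ in place of $m$ and $t|F|$ in place of $|F|$. Thus an unbiased sample of $J$ has error at most $1/2$ and at most $t|F|/2\approx b^4$ arcs with probability at most $1/4$.

Apply Lemma~\ref{lem:blowup} with the heads as ordinary vertices. There are $\approx b^3$ heads. No arc joins two of them, and arcs at heads have weight $\lesssim b$. There are $\approx b$ hubs, each of weighted degree $\lesssim b^4$. Since $\eta\approx1$, we can take $M\approx b^2$. The resulting simple unweighted Eulerian digraph has $\approx b^3$ vertices and a $(1\pm O(\eta))$-spectral sparsifier with $\lesssim b^3$ arcs. The sampling lower bound transfers by Lemma~\ref{lem:blowup}(c). Choose $k$ large.
\end{proof}

\section{Hardness of Recognizing Sparsifiable Digraphs}\label{sec:hard}

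We reduce from the following theorem of H\aa stad \cite{Hastad}, as derandomized by Zuckerman \cite{Zuckerman}. Given an $N$-vertex graph $\Gamma$, it is NP-hard to distinguish whether its independence number $\alpha(\Gamma)$ is at most $N^{1/10}$ or at least $N^{9/10}$.

\subsection{The weighted reduction}

Fix $k$ and assume that $N$ is large. Let $\ell$ be the largest power of two for which $q=\ell^h$ satisfies $q^{40k}\le N$. Then $N\le q^{41k}$, so $N\approx1$. The number $b$ is polynomial in $N$, and \eqref{eq:delta} gives
\begin{equation}\label{eq:bd}
 d\ge b/N^{1/10}.
\end{equation}

Take one layer for each vertex of $\Gamma$. For each vertex $i$, add the guard
\[
 (\text{all tails of layer }i,\ \text{all heads of layers adjacent to }i\text{ in }\Gamma).
\]
Let $F$ be the dense arcs and $R$ the guard arcs. Give $F$ unit weights and $R$ weight $\lambda:=b\lceil\sqrt N\rceil$. Let $J$ be any of the three closures of this core, with parameter $\lambda$.

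\begin{lemma}[Small independence number]\label{lem:yes}
If $\alpha(\Gamma)\le N^{1/10}$, then deleting all dense arcs from $J$ gives a $(1\pm N^{-1/3})$-spectral sparsifier.
\end{lemma}

\begin{proof}
Consider the short or long closure. Let $x'$ be obtained from the restriction of $x$ to the core by Lemma~\ref{lem:repair}. Suppose that $u\to v$ and $u'\to v'$ were active for $x'$ in adjacent layers. The new guards would give $x'_u\le x'_{v'}<x'_{u'}\le x'_v<x'_u$. Hence the layers with an active dense arc form an independent set. By Lemma~\ref{lem:active} and \eqref{eq:perturb},
\[
 Q_F(x)\le2Q_F(x')+4dQ_R(x)\le2^{hk+1}N^{1/10}b\,\omega(x)^2+4bQ_R(x).
\]
On the other hand, $Q_J^+(x)\ge\lambda\omega(x)^2/4+\lambda Q_R(x)$. Thus $Q_F\le O_k(N^{-2/5})Q_J^+$. For the ring closure, sum this inequality over the copies of the short closure.
\end{proof}

\begin{lemma}[Large independence number]\label{lem:no}
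If $\alpha(\Gamma)\ge N^{9/10}$, then every reweighted subgraph of $J$ with distortion at most $N^{1/10}$ keeps at least $|A|d/2$ dense arcs in each copy of the core. For the short closure, it suffices to bound the distortion on cuts.
\end{lemma}

\begin{proof}
Fix a copy of the core and an independent set $I$ of size at least $N^{9/10}$. The layers of $I$ contain $|I||A|d$ dense arcs with tails in $A$. Suppose that $H$ omits at least half of them. By averaging, there is $z\in A$ such that at least $|I|d/2$ omitted arcs leave the copies of $z$ in these layers.

Let $X$ consist of these copies of $z$, and let $Y$ consist of the heads of those omitted arcs. Within a layer, one tail is compatible with its dense out-neighbors. Between layers, compatibility follows from the independence of $I$. The witness of $(X,Y)$ activates only omitted arcs of the core. Its energy is thus $\lambda_H$ in $H$ and at least $|I|d/2$ in $J$.

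With $\kappa=N^{1/10}$, the distortion bound gives
\[
 \frac{|I|d}{2\kappa}\le\lambda_H\le\kappa\lambda_J\le2\kappa\lambda.
\]
Hence $|I|d\le8N^{7/10}b$. But \eqref{eq:bd} gives $|I|d\ge N^{4/5}b$, a contradiction for large $N$. For the short closure, the potentials used are binary.
\end{proof}

\subsection{Proof of the hardness theorem}

\begin{proof}[Proof of Theorem~\ref{thm:hard} and Corollary~\ref{cor:verify}]
The core has $\approx b$ vertices, $\approx1$ guards, and $\approx b$ guard arcs. Hence $\lambda\approx b$, $\Phi\approx b^2$, and $T\approx b$. Recall that $|A|d\approx b^2$.

For class (ii), output the long closure. It has $\approx b$ vertices and $\approx b$ arcs outside $F$. Lemmas~\ref{lem:yes} and~\ref{lem:no} give the gap. The candidate sparsifier, obtained by deleting $F$, is computable in polynomial time. This also proves Corollary~\ref{cor:verify}.

For classes (i) and (iii), start from the short and ring closures, respectively. Apply Lemma~\ref{lem:blowup} with $\eta=N^{-1/3}\approx1$, taking the guard vertices and all copies of $\top$ and $\bot$ as hubs. Arcs between ordinary vertices are dense arcs and have weight one. Other arcs at ordinary vertices have weight $\lesssim b$. Each hub has weighted degree $\lesssim b^2$. We can therefore take $M\approx b$.

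In class (i), there are $\approx1$ hubs, so $n\approx b$. A small independence number gives a sparsifier with $\lesssim b$ arcs. A large one forces $\gtrsim b^2$ arcs, even for cuts.

In class (iii), there are $T\approx b$ copies of the core, so $n\approx b^2$. A small independence number gives a sparsifier with $\lesssim b^2$ arcs. A large one forces at least $T|A|d/2\approx b^3$ arcs.

In each case the reduction runs in polynomial time for fixed $k$. Choosing $k$ large gives the exponents $1+\delta$ and $\gamma-\delta$. Finally, $n$ is polynomial in $N$. For a suitable $c=c(k)>0$, the error $O(N^{-1/3})$ is therefore at most $n^{-c}$, and the distortion $N^{1/10}$ is at least $n^c$.
\end{proof}

\end{document}
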